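\documentclass[technote,9pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{How Often Must a Twenty Questions Player Guess Wrong?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A game of Twenty Questions ends with a correct guess, and $H(X)+1$ questions are known to suffice on average. We determine how much wrong guessing this bound requires. For every finite distribution, a questioner who may randomize can meet it with at most $\sigma\approx0.086$ wrong guesses on average, where $\sigma$ is Gallager's constant. No smaller constant works. Without randomization the sharp constant is $1/2$. If instead each wrong guess is fined $\lambda$ extra questions, the bound survives for all distributions if and only if $\lambda\le\log_2(27/16)$.
\end{abstract}

\begin{IEEEkeywords}
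Twenty questions game, one-ended codes, entropy, wrong guesses, Gallager's constant
\end{IEEEkeywords}

\section{Introduction}

A player of Twenty Questions takes two kinds of turn. An \emph{ordinary question} asks whether the secret object $X$ lies in some set. It never ends the game, even when the answer leaves no doubt. A \emph{guess} names an object, and ends the game if it is right. Let $X$ take finitely many values, with known probabilities $p_1\ge\dots\ge p_n>0$ and entropy $H$. Write $L$ for the average number of turns of both kinds, and $W$ for the average number of wrong guesses.

A cautious player follows a Huffman tree and guesses only when sure. Then $W=0$, but $L$ can be arbitrarily close to $H+2$. Gill and Wu \cite{gw} showed that a player who guesses freely can achieve $L<H+1$. Her strategies are the ``1''-ended codes of Berger and Yeung \cite{by}, for which this bound was also obtained by Capocelli, De Santis and Persiano \cite{cdp}. Optimal codes of this kind are computed in \cite{cg,gxy}, and other work on the game restricts the sets that may be asked about \cite{dfgm,bv}. To our knowledge, the tradeoff between $L$ and $W$ has not been studied.

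Wrong guesses are what save the extra question, and many house rules ration or punish them. How far can they be cut back before the bound $H+1$ is lost? The answer is the constant
\[
\sigma=1-\log e+\log\log e=0.08607\ldots
\]
from Gallager's bound $p_1+\sigma$ on the redundancy of Huffman codes \cite{gal}. (Logarithms are to base 2.)

We first give examples that limit what any questioner can do. We then prove that, for every distribution, a random choice between two trees achieves $L\le H+1$ and $W\le\sigma$, matching the examples. Finally we find the largest fine for a wrong guess that the bound $H+1$ can absorb.

\section{Bar Bet: Paying For Wrong Guesses}
\label{sec:bet}

Suppose each wrong guess is fined $\lambda\ge0$ extra questions. Call $L+\lambda W-H-1$ the \emph{excess} of a tree. Let $G(p)$ be the least excess for the distribution $p$, and put
\[
\rho(\lambda)=\sup_p G(p).
\]
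A single object has $G=0$, so $\rho\ge0$. Clearly $\rho$ is nondecreasing.

Deleting a turn whose outcome is already known, other than the winning guess, increases neither $L$ nor $W$. What remains is one of finitely many strategies. Each is a full binary tree $T$ with the objects as leaves, in which some internal nodes are marked as guesses of a leaf child. A leaf that is not guessed at its parent needs one more turn. If $T$ has average depth $L(T)$, then
\begin{equation}
L+\lambda W=L(T)+1-\sum_{\text{marked nodes}}(b-\lambda a),
\label{eq:mark}
\end{equation}
where $b$ is the probability of the guessed leaf and $a$ is that of its sibling. Here are four bets for the answerer.

\emph{Many equally likely objects.} For $1\le\theta\le2$ define
\[
r(\theta)=2-2/\theta-\log\theta .
\]
This function rises from $0$ to $\sigma$ at $\theta=2\ln2$, and then falls back to $0$. For $n=\theta2^m$ equally likely objects, the Huffman tree has average depth $m+2-2/\theta=H+r(\theta)$. Since $b\le a$ at every marked node, every strategy, randomized or not, has
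\begin{equation}
L+W\ge H+1+r(\theta).
\label{eq:unif}
\end{equation}
A suitable $n$ brings $r(\theta)$ as close to $\sigma$ as we like.

\emph{Three equally likely objects.} There is only one shape of tree. For $1/2\le\lambda\le1$, marking its root does not help, and
\[
G=5/3-\log3-(1-\lambda)/3 .
\]
Hence $\rho(\lambda)>0$ whenever $\lambda>\log(27/16)$.

\emph{Three unequal objects.} Let $h$ be the binary entropy function. For $\lambda\ge1$ put
\[
\eta=\frac1{1+\lambda},\qquad \gamma(\lambda)=\frac{1-h(\eta)}{1-\eta},
\]
and take $p=(1-\eta,\,\eta(1-\eta),\,\eta^2)$. Under each marking, the objects are best placed from the top down in order of probability. Then $b=\lambda a$ at both internal nodes, so marks gain nothing. Thus
\begin{equation}
\rho(\lambda)\ge(1+\eta)(1-h(\eta))=(1-\eta^2)\gamma(\lambda).
\label{eq:three}
\end{equation}

\emph{Two objects.} If $p=(1-q,q)$ with $q<1/2$, the unmarked tree has $L=2>H+1$, and the marked trees have $W\ge q$. So a single tree with $L\le H+1$ may need $W$ arbitrarily close to $1/2$.

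\section{Entropy Bounds With Few Wrong Guesses}

In this section we prove that $\rho(\lambda)\le\sigma\lambda$ for every $\lambda$, and deduce the main theorem. As in \cite{gw}, large and small values of $p_1$ are treated separately. We need five lemmas.

The first rounds probabilities to powers of two at a common threshold, as generalized Shannon codes do \cite{ds}, but it deliberately overshoots Kraft's inequality. We use a standard fact \cite[Lemma 2.1]{dfgm}: if a nonincreasing list of powers of two, each at most $2^j$, has sum at least $2^j$, then some initial segment has sum exactly $2^j$.

\begin{lemma}[Rounding Lemma]
\label{lem:round}
To each $p$ we can assign a number $N=N(p)\in[1,2)$, \emph{weights} $w_i=Np_i$, and \emph{sizes} $k_i$ that are powers of two with $k_i\le w_i\le2k_i$, so that the following hold.
\begin{enumerate}
\item The objects split into a \emph{front} of total size $1$ and a \emph{remainder} $D$.
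\item Some front object $x$ has weight equal to its size $k$, and $D$ has total size less than $k/2$. Hence $D$ has weight $kt$ with $0\le t<1$, and $N\ge1+kt$.
\item If $D$ is nonempty, its conditional distribution has $N(D)\ge2t$.
\item If $p_1\le1/2$, all sizes are at most $1/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Start with $N=1$, and round each $p_i$ down to a power of two. Increase $N$ continuously, doubling $k_i$ whenever $w_i=2k_i$, one object at a time. Stop as soon as the total size is at least $1$. Let $x$ be the last object doubled, or any object if we stop at once.

The total size is less than $1+k/2$. Before the last doubling it was less than $1$ and at least $N/2$, so $N<2$ and all sizes are at most $1$. Take objects in nonincreasing order of size until their sizes sum to $1$. This is the front, and it contains $x$ because less than $k/2$ is left over. An object of size $1$ has probability at least $1/N>1/2$, which gives 4).

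If $N(D)<2t$, the sizes $k_i'$ that this procedure assigns to $D$ satisfy $k_i'<2w_i/k\le4k_i/k$. Then $k_i'\le2k_i/k$, so they sum to less than $1$, a contradiction.
\end{IEEEproof}

The \emph{front tree} reaches each front object after $\log(1/k_i)$ ordinary questions, and then guesses it. To put a set \emph{behind} an object $y$ is to route it along the path of $y$, so that play on that set continues if the guess of $y$ fails. (For $\lambda=1$ this resembles a master node of an AIFV code \cite{hyh}, where the price is instead a change of code tree.)

For any tree, let $c_i$ be the number of turns plus fines, minus one, when the secret is object $i$. Call $w_i(c_i+\log w_i-2)$ the \emph{charge} of that object. With $\phi(\theta)=\theta r(\theta)$,
\begin{equation}
N\cdot\text{excess}=\phi(N)+2+\text{total charge}.
\label{eq:charge}
\end{equation}
On $[1,2]$ we have $0\le\phi\le\phi(4/e)<0.123$.

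A \emph{block} is a set $B$ of objects that is played with its own optimal tree. If $B$ has weight $s$ and is reached at cost $d$, its charge is
\begin{equation}
s\,(d+\log s-2+G(B)).
\label{eq:block}
\end{equation}
In particular, a leaf of the front tree has charge $-2k_i-k_i\phi(w_i/k_i)\le-2k_i$, so the front has charge at most $-2$.

We may put the block $D$ behind $x$, or separate it from $x$ by one more ordinary question. Taking the better choice gives
\begin{equation}
NG(p)\le\phi(N)+k\,[\psi(t)+tG(D)],
\label{eq:rec}
\end{equation}
where $\psi(t)=\min\{\lambda t,1\}-t+t\log t$. The bracket is $0$ if $D$ is empty.

\begin{lemma}[Gallager's Bound Without $p_1$]
\label{lem:gal}
If $\lambda\le\log e$, then $G(p)\le r(N(p))\le\sigma$ for every $p$.
\end{lemma}
\begin{IEEEproof}
We show by induction on $n$ that the bracket in (\ref{eq:rec}) is nonpositive. If $0<t\le\ln2$, it is at most
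\[
t(\lambda-1+\log\ln2+\sigma)=t(\lambda-\log e)\le0 .
\]
If $t>\ln2$, then $r$ is decreasing on $[2t,2]$. Thus $G(D)\le r(N(D))\le r(2t)$, and the bracket is at most $1-t+t\log t+t\,r(2t)=0$.
\end{IEEEproof}

Next comes a relative of the Half-Bit Lemma of \cite{gw} that keeps track of wrong guesses.

\begin{lemma}[Quarter-Bit Lemma]
\label{lem:quarter}
An unmarked full tree with at least two leaves can be modified so that $L$ falls by at least $1/4$, $L+W$ does not rise, $W\le1/2$, and no play has two wrong guesses.
\end{lemma}
\begin{IEEEproof}
On each path from the root, take the first node that has a leaf child. The subtrees at these nodes partition the leaves, and we treat them separately. Name nodes by their probabilities. Let the children be the leaf $y$ and the node $z$, with $y\ge z$ if both are leaves.

If $y\ge z$, guess $y$. This lowers $L$ by $y$ and adds $z$ to $W$. Otherwise $z$ has children $a\le b$. Ask whether $X$ lies under $b$. If it does not, guess $y$, with $a$ behind it. This lowers $L$ by $b\ge(y+z)/4$ and adds $a$ to $W$. In both cases the addition to $W$ is at most the saving in $L$, and at most $(y+z)/2$.
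\end{IEEEproof}

\begin{lemma}[Two-Guess Lemma]
\label{lem:two}
If $p_1\le1/2$, some tree with at most one wrong guess per play has $W\le1/2$,
\[
L\le H+1,\quad\text{and}\quad L+W\le H+1+\sigma .
\]
\end{lemma}
\begin{IEEEproof}
Compute charges with $\lambda=1$. Suppose first that the front has at least three objects, and let $y$ be one of largest size $k_y\ge k$. Put $D$ behind $y$. By Kraft's inequality, $\log(k_y/(2k_i))$ further ordinary questions suffice to identify $i\in D$. Then $c_i\le\log(1/k_i)+1$, so the charges in $D$ are nonpositive and
\[
N(L+W-H-1)\le\phi(N)\le\sigma N .
\]
Set aside $y$, and also its sibling if that is a leaf. Because $y$ is a shallowest leaf, the other front objects lie in subtrees of at least two leaves that hang off the path to $y$. Their total size, and hence their weight, is at least $1/2$. Apply Lemma \ref{lem:quarter} to each subtree. Then $NL$ falls by at least $1/8>\phi(N)$, and $L+W$ does not rise. Also $W\le1/2$, since $D$ weighs less than $y$.

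Now suppose the front has two objects, so that $k=1/2$. Split $D$ into two parts of size at most $1/8$, and put one behind each object. Using $\log(1/(8k_i))$ further questions gives $c_i\le\log(1/k_i)$, so $i\in D$ has charge at most $-w_i$. Therefore
\[
N(L+W-H-1)\le\phi(N)-t/2,\qquad NW=t/2 .
\]
The front object other than $x$ weighs at most $N/2$, so $N\le1+t$. Since $\phi(N)\le N-1\le t$, we get $L\le H+1$.
\end{IEEEproof}

For the last lemma, fix $g\ge0$ and define
\begin{align*}
\nu(\lambda)&=1-(1+\log\lambda)/\lambda,\\
\delta(q)&=(1-q)g+h(q)-\min\{(1+\lambda)q,1\}.
\end{align*}
Write $p'$ for the conditional distribution that remains when the most likely object is removed.

\begin{lemma}[Induction Lemma]
\label{lem:ind}
Let $n\ge2$, and suppose $G\le g$ for all distributions on fewer than $n$ objects.
\begin{enumerate}
\item If $p_1\le1/2$ and $\lambda\ge1$, then
\[
N(G(p)-g)\le0.123-g+\tfrac12\max\{\nu(\lambda),0\}.
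\]
\item With $q=1-p_1$, we have
\[
g-G(p)\ge\delta(q)+q(g-G(p'))\ge\delta(q).
\]
Moreover $\delta\ge0$ on $[0,1/2]$ if $\lambda\le1$ or $g\ge\gamma(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $\psi$ is convex on either side of $1/\lambda$, with $\psi(0)=\psi(1)=0$ and $\psi(1/\lambda)=\nu(\lambda)$. So 1) follows from (\ref{eq:rec}), $N\ge1+kt$ and $k\le1/2$.

For 2), either guess the first object or separate it by an ordinary question, and then play $p'$ optimally. The grouping rule $H(p)=h(q)+qH(p')$ gives the inequality. If $\lambda\le1$, then $\delta$ is concave on $[0,1/2]$ and nonnegative at both ends. If $\lambda>1$, it is concave on either side of $\eta$, with $\delta(0)=g$, $\delta(\eta)=(1-\eta)(g-\gamma)$ and $\delta(1/2)=g/2$.
\end{IEEEproof}

\begin{theorem}
\label{thm:fine}
For every $\lambda\ge0$ we have $\rho(\lambda)\le\sigma\lambda$. Furthermore,
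\begin{align*}
\rho(\lambda)&=\sigma&&\text{for }1\le\lambda\le\log e,\\
(1-\eta^2)\gamma(\lambda)\le\rho(\lambda)&\le\gamma(\lambda)&&\text{for }\lambda\ge3 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
The equality follows from Lemma \ref{lem:gal} and (\ref{eq:unif}). For $\lambda\ge3$ the lower bound is (\ref{eq:three}). In that range $\gamma(\lambda)\ge\gamma(3)>0.25$, and
\[
\lambda(\gamma-\nu)=2-(1+\lambda)\log(1+1/\lambda)\ge0 .
\]
So Lemma \ref{lem:ind} with $g=\gamma$ gives $\rho\le\gamma$ by induction.

It remains to prove $G(p)\le g:=\sigma\lambda$ for $\lambda\le1$ and for $\lambda\ge\log e$. We use induction on $n$, and consider three cases.

\emph{Case 1: $p_1\le1/2$.} For $\lambda\le1$, combine the two inequalities of Lemma \ref{lem:two} with coefficients $1-\lambda$ and $\lambda$. For $\log e\le\lambda\le2$, we have $\nu\le0$ and $g>0.124$, so Lemma \ref{lem:ind} applies. For $\lambda\ge2$, the bound $\nu'\le2e^{-3}\log e<0.15$ gives $\nu\le0.15(\lambda-2)$. The same lemma then yields $N(G(p)-g)\le0.123-2\sigma$, so that
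\begin{equation}
G(p)\le g-0.024\qquad(\lambda\ge2,\ p_1\le1/2).
\label{eq:margin}
\end{equation}

\emph{Case 2: $p_1>1/2$ and $\lambda\notin[3,4.5]$.} By Lemma \ref{lem:ind}, it suffices to show for such $\lambda\ge1$ that
\begin{align*}
E(\lambda)&:=\lambda(\gamma-g)\\
&\phantom{:}=1+\lambda-(1+\lambda)\log(1+\lambda)+\lambda\log\lambda-\sigma\lambda^2
\end{align*}
is negative. Here $E''=(\log e)/(\lambda+\lambda^2)-2\sigma$ is decreasing, and $E'(1)<0<E'(3)$. So on $[1,3]$ the function $E$ is largest at an endpoint, and both $E(1)$ and $E(3)$ are negative. On $[3,\infty)$ we have $E''<-0.05$. The values
\[
E(4)\approx0.01322,\quad E'(4)\approx-0.01050,\quad E(4.5)\approx-0.00516
\]
now show that $E<0$ on $[4.5,\infty)$. By Taylor's theorem at $4$, they also show that $E<0.015$ on $[3,4.5]$.

\emph{Case 3: $p_1>1/2$ and $3\le\lambda\le4.5$.} Now $\delta(\eta)=-\eta E(\lambda)>-0.015\eta$, and we must recover this small possible loss. Put $\xi(u)=|1-u/\eta|$. Checking endpoints and using concavity on either side of $\eta$ gives
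\begin{equation}
\delta(u)\ge
\begin{cases}
0.13, & 0\le u\le1/7,\\
\xi(u)/5-0.015\eta, & 0\le u\le1/3,\\
0.09, & 1/3\le u\le1/2 .
\end{cases}
\label{eq:delta}
\end{equation}
(The checks at $0$, $1/7$, $1/3$ and $1/2$ are linear in $\lambda$, and hold without the term $-0.015\eta$.)

Suppose that $G(p)>g$, and let $q=1-p_1$. Lemma \ref{lem:ind} gives $\delta(q)<0$. Since $\eta\le1/4$, this forces $\xi(q)<0.02$, and then $g-G(p')<0.015\eta/q<0.016$. So $p'$ has at least two objects, and by (\ref{eq:margin}) its largest probability is $1-v$ with $v<1/2$. Applying the lemma to $p'$ gives $\delta(v)<0.016$, whence $v\le1/3$ and $\xi(v)<0.1$.

It follows that $qv>0.882\eta^2$ and $1+q<6.52\eta$, so $0.015\eta(1+q)<0.112qv$. Set
\[
S=\delta(q)+q\delta(v),\qquad \Xi=\xi(q)+q\xi(v).
\]
By (\ref{eq:delta}) and two uses of Lemma \ref{lem:ind},
\begin{equation}
S\ge\Xi/5-0.112qv,\qquad S+qv(g-G(p''))<0 .
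\label{eq:S}
\end{equation}
Hence $\Xi<0.56qv$ and $g-G(p'')<0.112$. By the lemma and the first line of (\ref{eq:delta}), the largest probability in $p''$ is then below $6/7$. So the objects of $p''$ split into two blocks, each of conditional probability at least $1/7$.

Put one block behind each of the two most likely objects, and separate these two by the first question. The excess of this tree is at most
\[
1-h(q)+q\,[(1+\lambda)v-h(v)]+qv\,[g-h(1/7)].
\]
As $h(1/7)>0.59$, we obtain from (\ref{eq:S}) that
\begin{align*}
g-G(p)&\ge S-\Xi+0.59qv\\
&\ge(0.59-0.112-0.8\cdot0.56)\,qv>0,
\end{align*}
a contradiction.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
\mbox{}
\begin{enumerate}
\item For every $p$, a random choice between two trees achieves $L\le H+1$ and $W\le\sigma$. No smaller constant can replace $\sigma$, whatever randomization is allowed.
\item For every $p$, a single tree with at most one wrong guess per play achieves $L\le H+1$ and $W\le1/2$. For single trees, no smaller constant can replace $1/2$.
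\item Let $R(\epsilon)$ be the least number such that every $p$ has a randomized strategy with $W\le\epsilon$ and $L\le H+R(\epsilon)$. As $\epsilon\to0$,
\[
R(\epsilon)=2-(1+o(1))\sqrt{2\epsilon\log(1/\epsilon)} .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Minimizing $L$ over mixtures of trees subject to $W\le\epsilon$ is a feasible linear program. Apart from nonnegativity it has two constraints, so some optimum uses at most two trees. By duality its value is the maximum over $\lambda\ge0$ of $H+1+G(p)-\lambda\epsilon$. Therefore
\[
R(\epsilon)=1+\sup_{\lambda\ge0}\,(\rho(\lambda)-\lambda\epsilon).
\]
Theorem \ref{thm:fine} gives $R(\sigma)=1$, while (\ref{eq:unif}) gives $R(\epsilon)\ge1+\sigma-\epsilon$. This proves 1).

For 2), Lemma \ref{lem:two} covers $p_1\le1/2$. If $q=1-p_1<1/2$, guess the first object. Should that fail, follow a Huffman tree and guess when sure. Then $W=q$, and $L\le1+q(H(p')+2)\le H+1$ because $2q\le h(q)$. The last bet of Section \ref{sec:bet} shows that $1/2$ is sharp.

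For 3), Theorem \ref{thm:fine} gives $1-\rho(\lambda)=(\log\lambda+O(1))/\lambda$ as $\lambda\to\infty$, and we must minimize $1-\rho(\lambda)+\lambda\epsilon$. The choice $\lambda^2=\log(1/\epsilon)/(2\epsilon)$ attains the stated value. No $\lambda\ge\epsilon^{-1/2}$ does asymptotically better, by the inequality of arithmetic and geometric means. Smaller $\lambda$ do worse, because $\rho$ is nondecreasing.
\end{IEEEproof}

\section{The Largest Harmless Fine}

We now show that the bet on three equally likely objects is the first to pay off as the fine grows.

\begin{theorem}
\label{thm:harmless}
Every distribution has a tree with $L+\lambda W\le H+1$ if and only if $\lambda\le\log(27/16)\approx0.7549$.
\end{theorem}
\begin{IEEEproof}
Necessity was shown in Section \ref{sec:bet}. Let $\lambda=\log(27/16)$ and $c=(1-\lambda)/2=0.12255\ldots$. We prove $G(p)\le0$ by induction on $n$, so every proper block has $G\le0$. By concavity $h(q)\ge(1+\lambda)q$ on $[0,5/9]$. By Lemma \ref{lem:ind} with $g=0$, we may therefore assume that $p_1<4/9$.

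\emph{The tree.} Start from the front tree. If $t\ge1/2$, replace $x$ by two leaves of size $k/2$, namely $x$ and the block $D$, and call them a pair. If $t<1/2$, put $D$ behind $x$. Pair off the remaining leaves of each size, leaving at most one over, and arrange the tree so that paired leaves are siblings. No leaf is left over at the deepest level.

Give a node at depth $d$ the size $2^{-d}$. Its weight, including anything behind its leaves, lies between its size and twice its size. By (\ref{eq:block}), a node below the root that is played as a block has charge at most $-2$ times its size.

By (\ref{eq:charge}), we must bring the total charge at least $\phi(N)$ below $-2$. Maximizing over $N$ gives
\[
\phi(N)-cN\le2^{1+\sigma-c}-2<-0.0499 .
\]
So let each object \emph{owe} a saving of $c$ times its weight. It suffices to leave at most $0.0499$ unpaid.

\emph{Paying the debts.} In a pair with weights $a\le b$, guess the heavier member. This saves $b-\lambda a\ge c(a+b)$ and pays for both. In the pair $(x,D)$ the heavier member is $x$. If $D$ is behind $x$ and $x$ is paired, we take $x$ as the lighter member, as we may since its weight equals its size.

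When $D$ is behind $x$, its charge is at most $kt(2\lambda-1+\log t)\le-ckt$, so it pays for itself. If moreover $x$ is unpaired and $t\ge1/32$, then $D$ pays for $x$ too. Indeed its charge is then at most $kt(\log t-2c)$, and $t(\log t-2c)\le-c(1+t)$ on $[1/32,1/2]$ by convexity.

Call the unpaired leaves not yet paid for \emph{debtors}. They have distinct sizes. If a debtor of size $\kappa$ has weight $w>2\lambda\kappa$, then it is not $x$, and guessing it at its parent saves at least $w-2\lambda\kappa$. Thus each debtor leaves at most $2\lambda c\kappa$ unpaid. If their sizes sum to at most $1/4$, we are done, since $\lambda c/2<0.0463$. Otherwise the largest debtor $y$ has size $k_y\in\{1/4,1/2\}$.

\emph{A move for the largest debtor.} Suppose there are sibling nodes of size $k_y/4$, with weights $a$ and $b$. Play each as a block. Leave $y$ unguessed at its parent, put block $a$ behind $y$, and move block $b$ up one level. If $y=x$, then $t<1/32$, and we merge $D$ into block $a$.

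The block behind $y$ has weight $s=uk_y$ with $1/4\le u\le17/32$. Its charge is at most $-2cs+k_yu\log u\le-2cs-0.484k_y$, in place of $-k_y/2$. Since $b,s\ge k_y/4$, the move saves at least
\begin{equation}
b+2cs-0.016k_y\ge c(b+s)+0.234k_y .
\label{eq:move}
\end{equation}

If $k_y=1/4$, there is a smaller debtor. It is not at the deepest level, so the move is available. By (\ref{eq:move}) it pays for both blocks and leaves at most $(2c-0.234)/4<0.003$ unpaid at $y$. The debtors outside the blocks, other than $y$, have total size below $1/4$, and their siblings have gained no weight. Less than $0.0493$ remains unpaid.

If $k_y=1/2$ and the move is available, it alone saves at least $c/4+0.117>\phi(N)$. All other savings are nonnegative, so we are done.

\emph{The last case.} The tree now consists of $y$ and one pair, with weights $w\ge b\ge a\ge1/4$. Let $z<1/8$ be the weight behind $x$, with $z=0$ if $D$ belongs to the pair. From $p_1<4/9$ we get $w<\frac45(a+b+z)\le a+b$. Separate $y$ by an ordinary question, then guess $b$, and put $z$ behind $a$. With $m=w+b+a\ge1$,
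\begin{align*}
NG(p)\le{}&\bigl[w+b+(2+\lambda)a-mH(\tfrac wm,\tfrac bm,\tfrac am)\bigr]\\
&+\bigl[z(3+2\lambda+\log z)-(1+z)\log(1+z)\bigr].
\end{align*}
Here we used $(m+z)\log(m+z)-m\log m\ge(1+z)\log(1+z)$.

The first bracket is convex and homogeneous in $(w,b,a)$. The cone $a\le b\le w\le a+b$ is generated by $(1,1,0)$, $(1,1,1)$ and $(2,1,1)$, where the bracket equals $0$, $0$ and $\lambda-1$. The second bracket is convex in $z$, vanishes at $0$, and equals $\lambda/4-\frac98\log\frac98<0$ at $1/8$. Hence $G(p)\le0$.
\end{IEEEproof}

\section{Conclusion}

The bound $H+1$ cannot be had without wrong guesses, but it needs few of them. It withstands a ration of $\sigma$ per game on average if the questioner may randomize, or a fine of $\log(27/16)$ apiece, and in each case nothing stricter. We have not determined $\rho(\lambda)$ exactly for $\log(27/16)<\lambda<1$ or for $\lambda>\log e$. Still, a questioner who brings a suitably bent coin to the bar can stay within one question of the entropy on average, while guessing wrong less than once in eleven games.

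\begin{thebibliography}{10}

\bibitem{gw}
J.~T. Gill III and W.~Wu, ``Twenty Questions games always end with yes,'' arXiv:1002.4907, 2010.

\bibitem{by}
T.~Berger and R.~W. Yeung, ``Optimum `1'-ended binary prefix codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~6, 1990.

\bibitem{cdp}
R.~M. Capocelli, A.~De~Santis, and G.~Persiano, ``Binary prefix codes ending in a `1','' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, 1994.

\bibitem{cg}
S.-L. Chan and M.~J. Golin, ``A dynamic programming algorithm for constructing optimal `1'-ended binary prefix-free codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{gxy}
M.~Golin, X.~Xu, and J.~Yu, ``A generic top-down dynamic-programming approach to prefix-free coding,'' arXiv:0809.4577, 2008.

\bibitem{dfgm}
Y.~Dagan, Y.~Filmus, A.~Gabizon, and S.~Moran, ``Twenty (simple) questions,'' in \emph{Proc. STOC}, 2017; arXiv:1611.01655.

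\bibitem{bv}
R.~Bruno and U.~Vaccaro, ``Twenty questions with small sets: Optimal strategies, a one-bit approximation, and entropy bounds,'' arXiv:2612.21837, 2026.

\bibitem{gal}
R.~G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~6, 1978.

\bibitem{ds}
M.~Drmota and W.~Szpankowski, ``Precise minimax redundancy and regret,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\bibitem{hyh}
W.~Hu, H.~Yamamoto, and J.~Honda, ``Worst-case redundancy of optimal binary AIFV codes and their extended codes,'' arXiv:1607.07247, 2016.

\end{thebibliography}

\end{document}
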